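# Graph Neural Networks can Recover the Hidden Features at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) can recover the hidden features that generate a geometric graph, even when the density of the features and the connection thresholds are unknown. However, the known guarantee gives no rate and requires polynomially large degrees. In this paper, we determine how accurately the hidden features can be recovered. We consider $n$ nodes in dimension $d\ge2$ whose thresholds are unknown and may be individually perturbed. If the degree is of order $k$ and the edge length is of order $r=(k/n)^{1/d}$, the minimax error is
$$\frac rk+\frac1{kr\sqrt n}$$
up to logarithmic factors. This holds from polylogarithmic to linear degree, and GNNs attain the rate. The first term would remain if the features of all other nodes were revealed. The second term is the price of the unknown thresholds, and it comes from Möbius transformations. The critical dimension is four. For $d\ge4$, the graph alone is as good as knowing all other features, up to logarithms. For sparse graphs in dimensions two and three, it is polynomially worse.

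## 1 Introduction

GNNs compute node embeddings by passing messages along edges [11]. A basic question is how much they can extract from the graph when the nodes carry no useful features. Sato [21] formulated this as a recovery problem. Each node $v$ has a hidden feature $z_v\in\mathbb R^d$ and points to all nodes within an unknown threshold $s_v$. Building on Hashimoto et al. [12], Sato showed that GNNs recover the features within any fixed error when the degree is $\omega(n^{2/(d+2)}\log^{d/(d+2)}n)$.

This guarantee does not tell us how much information the graph contains. The edge length tends to zero, so features with a fixed error need not explain any individual edge. An estimator must also combine local information over many hops without knowing how long a hop is, and it is unclear whether the errors have to accumulate. We therefore ask:

> *How accurately does the graph structure determine the hidden features?*

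We answer this question up to logarithmic factors. The optimal error is
$$\varepsilon_*=\frac rk+\frac1{kr\sqrt n},\qquad k=nr^d.\tag{1}$$
The two terms are equal at $k=n^{1-d/4}$, which gives the following picture.

| Dimension | Error for $k\le n^{1-d/4}$ | Error for larger $k$ |
|---|---|---|
| $d=2$ | $k^{-3/2}$ | $r/k$ |
| $d=3$ | $k^{-4/3}n^{-1/6}$ | $r/k$ |
| $d\ge4$ | (does not occur) | $r/k$ |

For $d\ge4$, every node can be located within a vanishing fraction of one edge, although the diameter of the graph may be polynomial in $n$. For sparse graphs with $d=2$, only the degree matters, and additional nodes help by at most logarithmic factors.

Our contributions are the following.

- We prove that GNNs recover all thresholds, up to a common factor, with relative error $\mathrm{polylog}(n)/k$ (Theorem 4.1).
- We prove that GNNs recover all hidden features with error $\varepsilon_*\,\mathrm{polylog}(n)$ (Theorem 4.3). Polylogarithmic degree suffices, and no assumption on the stationary distribution is needed.
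- We prove that no method does better, up to logarithmic factors (Theorem 4.4).

## 2 Related Work

### 2.1 Graph Neural Networks and Their Theory

Message-passing GNNs without identifiers are limited by the Weisfeiler–Leman test [18, 26]. Random features remove this limitation [2, 22], and sufficiently deep and wide GNNs with identifiers can run any graph algorithm [16]. For such GNNs, the remaining limit on feature recovery is statistical. This is the limit that we determine.

### 2.2 Feature Recovery

**Unknown thresholds.** Von Luxburg and Alamgir [17] observed that density gradients appear as asymmetries of neighborhoods. This observation underlies local ordinal embedding [24] and the random walk estimator of [12], which [21] implements by GNNs. These results concern consistency at polynomial degrees. Arias-Castro [3] obtains a rate for $k\gg\sqrt{n\log n}$ when all local distance comparisons are also observed. We know of no previous minimax rate for unknown thresholds.

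**A common connection rule.** Rates are known when all nodes use the same radius [4, 8, 9]. For uniform points in a square and polynomial degrees, Dani et al. [8] obtain the error $k^{-2/3}+\sqrt{\log n/n}$ in our normalization. The rate (1) is smaller, although our density and thresholds are unknown. Related results include accuracy $\mathrm{polylog}(n)/n$ in a dense model [27], optimal spectral convergence for homogeneous point clouds [5], and recovery of manifolds [10, 13]. In these models all nodes share one length scale, so the obstruction behind the second term of (1) is absent.

**Techniques.** We use several existing ideas. These are distance estimation from common neighbors [8], Isomap [23], bias removal by Taylor expansion on independent subsamples [15, 20], and averaging of relative measurements along flows [1, 6]. We also use Reshetnyak's integral representation [19]. Lemma B.4 is an infinitesimal relative of the Beckman–Quarles theorem [7], and Lemma D.1 is in the spirit of John [14].

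## 3 Background and Problem Formulation

We observe only a directed unweighted graph $G$ on $n$ nodes. We fix $d\ge2$ and $\kappa\ge1$, and $\eta>0$ is a sufficiently small constant that depends on them. The estimator knows $d,\kappa,n$ and the nominal scale $r$. It does not know the domain, the density, or the thresholds.

### 3.1 Assumptions

**Assumption 1 (Domain).** The domain $\mathcal Z\subset\mathbb R^d$ is compact and convex, has diameter at most $\kappa$, and is a union of balls of radius $1/\kappa$.

**Assumption 2 (Graph Generation).** The features $z_v\sim p$ and the marks $\xi_v\sim\mathrm{Unif}[0,1]$ are all independent. Node $v$ has threshold $s_v=s(z_v,\xi_v)$, and $G$ has the arc $v\to u$ exactly when $|z_v-z_u|<s_v$.

**Assumption 3 (Density).** On $\mathcal Z$ we have $p\ge1/\kappa$ and $\|p\|_{C^2}\le\kappa$.

**Assumption 4 (Threshold Function).** We have $r/\kappa\le s\le\kappa r$, and
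$$|s(z,\xi)-s(z',\xi)|\le\eta|z-z'|,\qquad |s(z,\xi)-s(z,\xi')|\le\eta r .$$

**Assumption 5 (Degree).** We have $r\le\eta$ and $k:=nr^d\ge(\log n)^{10d}$.

For example, Assumption 4 holds for $s=r\,\bar s(z)$ when $\bar s$ is a positive Lipschitz function and $r$ is small. It also allows small individual perturbations and variation on the scale of a single edge.

**Remark (Comparison of Assumptions).** Compared with [12, 21], we reduce the degree from polynomial to polylogarithmic and drop the equicontinuity of the stationary distribution. We assume somewhat more smoothness of $p$ and $s$. We also require that the threshold of a node does not depend on the other nodes. In particular, exact $k$-NN graphs are not covered.

### 3.2 Graph Neural Networks

We use the message-passing model of [21], in which the aggregation and update functions are arbitrary:
$$h_v^{(l)}=f^{(l)}_{\rm upd}\Big(h_v^{(l-1)},\,f^{(l)}_{\rm agg}\big(\{\!\!\{h_u^{(l-1)}:u\to v\}\!\!\}\big)\Big).$$
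The input $h_v^{(0)}$ consists of $n$ and an independent uniform random number.

With high probability, such a GNN can run any randomized estimator in $O(1/r)$ layers, by the standard argument of [16]. The random numbers serve as identifiers, and the smallest one serves as a common seed. Every node learns its in-neighbors and then forwards everything it knows. Nodes within distance $r/\kappa$ are joined in both directions, so the diameter is $O(1/r)$. The last layer evaluates the estimator. It therefore suffices to construct estimators.

### 3.3 Why Is Accurate Recovery Challenging?

We give a heuristic explanation of (1). A node can move by about $r/k$ before any arc changes. This is the first term.

The second term arises because Möbius transformations map balls to balls, and the unknown thresholds absorb the change of radii. The only remaining trace is that centers are not mapped to centers. A transformation of size $t$ shifts a center by $tr^2$, which must be compared with the resolution $r/k$. Averaging over $n$ nodes detects the shift only if $tr^2\gtrsim r/(k\sqrt n)$.

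To reach this limit, an estimator must detect a signal far below the resolution of any single node. The main obstacle is bias. A relative bias $b$ in comparing the scales of adjacent neighborhoods grows to $b/r$ across the graph. Local estimates have relative error about $1/k$, so a nonlinear operation on them creates a bias of about $1/k^2$. At polylogarithmic degree, we have to cancel such terms to an order that grows with $n$.

## 4 Main Results

All statements hold for sufficiently large $n$.

- In Section 4.1, we recover the thresholds from nearly unbiased local charts.
- In Section 4.2, we assemble the charts and attain (1).
- In Section 4.3, we show that (1) cannot be improved.

### 4.1 Graph Neural Networks can Recover the Thresholds Accurately

**Theorem 4.1.** *There is a GNN with $O(1/r)$ layers with the following property. Under Assumptions 1–5, with probability at least $1-1/n$, its outputs $\hat s_v$ satisfy*
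$$\min_{c>0}\max_v\Big|\frac{c\,\hat s_v}{s_v}-1\Big|\le\frac{(\log n)^{10}}k .$$

*Proof sketch.* We construct an analytic estimating equation that the true features and thresholds satisfy in expectation, up to a tiny error. On a bounded neighborhood, it determines them up to similarity. We expand the solution as a sum over trees and evaluate different vertices of a tree on independent subsamples. This yields nearly unbiased charts. We then compare the scales of adjacent charts and average the comparisons along flows. The full proof is in Appendices A–C.

### 4.2 Graph Neural Networks can Recover the Hidden Features at the Rate $\varepsilon_*$

Since the thresholds are unknown, the global scale is not identifiable. We therefore include scaling in the Procrustes distance.

**Definition 4.2.** A similarity is a composition of an isometry and a dilation. We define
$$\mathrm{err}(\hat Z,Z)=\inf_{S\text{ similarity}}\Big(\frac1n\sum_v|S\hat z_v-z_v|^2\Big)^{1/2}.$$

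The upper bound holds for the worst node, and hence also for $\mathrm{err}$.

**Theorem 4.3.** *There is a GNN with $O(1/r)$ layers with the following property. Under Assumptions 1–5, with probability at least $1-1/n$, there is a similarity $S$ such that its outputs satisfy*
$$\max_v|S\hat z_v-z_v|\le(\log n)^{15}\Big(\frac rk+\frac1{kr\sqrt n}\Big).$$

*Proof sketch.* The charts give nearly unbiased estimates of the logarithms of short distances. Their error has a local part of size about $1/k$ and a part inherited from the scale comparisons. Each comparison averages over $k$ nodes, so its standard deviation is only about $k^{-3/2}$. We recover long distances by solving a nonlinear elasticity problem, and we remove its bias by the same tree expansion. The two parts of the error produce the two terms of (1). The full proof is in Appendix D.

### 4.3 No Method can Do Better

**Theorem 4.4.** *Let $\kappa$ be sufficiently large in terms of $d$, and let Assumption 5 hold. For every estimator, there is a model satisfying Assumptions 1–4 in which, with probability at least $1/3$,*
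$$\mathrm{err}(\hat Z,Z)\ge c_d\Big(\frac rk+\frac1{kr\sqrt n\,\log n}\Big).$$

*Proof sketch.* For the second term, we perturb each threshold by a relative amount $1/k$ and compare the model with a Möbius image of it. A random threshold rarely falls in a short gap between consecutive distances. For this reason, the squared Hellinger distance per node is nearly quadratic in the shift of the center, although the connection rule is discontinuous. The full proof is in Appendix E.

## 5 Conclusion

We determined the accuracy with which a geometric graph with unknown thresholds encodes its hidden features, and we showed that GNNs attain it. In dimension four and above, local errors need not accumulate. In dimensions two and three, they must accumulate in sparse graphs, and Möbius transformations account for the loss.

## A Preliminaries

### A.1 Notation and Sample Splitting

We put
$$\ell=\log n,\qquad L=1/r,\qquad m=\lceil3\ell\rceil,\qquad\mu=k/\ell^4,\qquad h_*=\ell^4/\mu=\ell^8/k .$$
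Constants $c,C$ depend only on $d$ and $\kappa$. We write $o(1)$ for a quantity that can be made uniformly small by taking $\eta$ small and $n$ large. "With high probability" (w.h.p.) means with probability $1-O(n^{-10})$. "With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-c\ell^3}$.

In Appendices A–D we dilate space by $L$. The domain becomes $\Omega=L\mathcal Z$, and the thresholds lie in $[1/\kappa,\kappa]$. The *depth* of a point is its distance to $\partial\Omega$.

A *site* is a position in $\Omega$ together with a mark. We write $x$ for both a site and its position, $s_x$ for its threshold, and $A_{xy}=\mathbf 1\{|x-y|<s_x\}$. A function on sites is *computed from* a node set $H$ if its value at $x$ is determined by the subgraph on $H$ and by $(A_{xy})_{y\in H}$. Such a function can be evaluated at every node of $G$.

We split the nodes into four parts $V_0,\dots,V_3$ of nearly equal size. From each of $V_1,V_2,V_3$ we take $O(\ell^3)$ disjoint groups with independent $\mathrm{Poisson}(n/\ell^4)$ sizes, and we call these groups *colors*. We ignore the exponentially small probability that a part runs out of nodes. The colors are then independent Poisson processes of sites, with spatial intensity $\mu\,p(rx)$.

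By Bernstein's inequality and a union bound over a fine net, $V_0$ has the following properties w.h.p.

- **(G1)** Every point of $\Omega$ is within $\ell^{-9}$ of $V_0$.
- **(G2)** In every intersection of two balls of bounded radius, the number of nodes of $V_0$ is within $k/\ell$ of its mean.
- **(G3)** For all $y\in\mathbb R^d$ and $t\in[\ell^2/k,1]$, at most $Ckt$ nodes $x\in V_0$ satisfy $\big||x-y|-s_x\big|\le t$.

The mean in (G3) is $O(kt)$ because, for a fixed mark, $|x-y|-s_x$ increases at rate at least $1/2$ along rays from $y$.

We condition on $V_0$ from now on, and we let $N_x$ be the set of out-neighbors of $x$ in $V_0$. By (G1), the hop distance between distinct $x,y\in V_0$ is of order $1+|x-y|$.

### A.2 Solving an Equation without Bias

Let $F(e)=\sum_{j\ge0}F_j(e,\dots,e)$, where $F_j$ is a $j$-linear map on a Banach space and $\|F_j\|\le a_j$. Suppose that for some $\rho>0$,
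$$a_0/\rho+\sum_{j\ge1}ja_j\rho^{j-1}\le\tfrac12.\tag{2}$$
Let $F^{(1)},\dots,F^{(m)}$ be independent random versions of the sequence $(F_j)$.

Let $\tau$ be a rooted plane tree with at most $m$ vertices, labeled in depth-first order. If vertex $i$ has $j$ children, its value is $F_j^{(i)}$ applied to their values. Let $e_\tau$ be the value of the root, and put
$$\hat e=\sum_{|\tau|\le m}e_\tau,\qquad a_\tau=\prod_{i\in\tau}a_{j(i)},$$
where $j(i)$ is the number of children of $i$. The sum has $n^{O(1)}$ terms. Let $\bar e$ be the same sum with every $F^{(i)}$ replaced by $F$. We call an evaluation of $F_j^{(i)}$ *regular* if its norm is at most $a_j$ times the product of the norms of its arguments.

**Lemma A.1.**

*(a) We have $\sum_\tau2^{|\tau|}a_\tau\le\rho$. Every $e$ with $\|e\|\le\rho$ satisfies $\|\bar e-e\|\le2\|F(e)-e\|+2^{-m}\rho$.*

*(b) If $\mathbb EF_j^{(i)}=F_j$ for all $i,j$, then $\mathbb E\hat e=\bar e$. If all evaluations are regular, then $\|\hat e\|\le\rho$.*

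*(c) We have*
$$\hat e-\bar e=\sum_\tau\sum_{i\in\tau}J_{\tau i}\big(F^{(i)}_{j}-F_{j}\big)(e_1,\dots,e_{j}),\qquad j=j(i),$$
*where $e_1,\dots,e_j$ are the values of the children of $i$. These values and the linear map $J_{\tau i}$ depend only on $F^{(i+1)},\dots,F^{(m)}$. Let $|\cdot|$ be a second seminorm such that each $F_j$ obeys the bound $a_j$ when its value and any one argument are measured in $|\cdot|$. If the evaluations with labels above $i$ are regular, then $|J_{\tau i}|\,a_j\prod_l\|e_l\|\le a_\tau$.*

*Proof.* (a) Let $\sigma_t$ be the sum of $2^{|\tau|}a_\tau$ over trees of height less than $t$. Then $\sigma_{t+1}=2\sum_ja_j\sigma_t^j$, so (2) gives $\sigma_t\le\rho$ by induction. The sum of the noiseless values of all trees therefore converges absolutely. It is a fixed point of $F$, has norm at most $\rho$, and lies within $2^{-m}\rho$ of $\bar e$. By (2), $F$ is $\frac12$-Lipschitz on the ball of radius $\rho$, which gives the inequality.

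(b) Each $e_\tau$ is multilinear in independent maps, and regularity gives $\|e_\tau\|\le a_\tau$.

(c) Replace $F^{(1)},F^{(2)},\dots$ by $F$ one at a time. When $F^{(i)}$ is replaced, all ancestors of $i$ already carry $F$. The map $J_{\tau i}$ is the composition of their maps along the path to the root, with the other arguments held fixed. Multiplying the bounds along this path gives the claim. ∎

## B Nearly Unbiased Local Charts

A *copy of the truth* is a function $X(x)=(Sx,c_Ss_x)\in\mathbb R^{d+1}$, where $S$ is a similarity with ratio $c_S$. For a function $Y$ with values in $\mathbb R^{d+1}$, we write $Y^{\rm p}$ for the position and $Y^{\rm s}$ for the threshold. In this appendix $\|\cdot\|$ is the supremum norm.

**Proposition B.1.** *Fix a constant $R\ge1$ and a node $o\in V_0$. From $V_0$ we can compute a set of sites $\mathcal W_o$ of bounded diameter that contains all sites within $Rs_o$ of $o$. From $O(\ell)$ colors of $V_1$ we can further compute a chart $\Phi_o:\mathcal W_o\to\mathbb R^{d+1}$. W.o.p., it is within $h_*$ of a copy $X_o$ of the truth whose ratio is of order one.*

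*Condition on these colors. From any $2m$ other colors, using only their nodes in $\mathcal W_o$, we can compute $\hat Y$ such that*

1. *$\|\hat Y-X_o\|\le Ch_*$ surely;*
2. *$\|\mathbb E\hat Y-X_o\|\le Ch_*/L^2$;*
3. *$\mathrm{Var}\big(k^{-1}\sum_{x\in V_0\cap\mathcal W_o}\langle g(x),\hat Y(x)\rangle\big)\le Ch_*^2/\mu$ for every fixed $g$ with $\|g\|\le1$.*

### B.1 A Rough Chart

Let $R_1=6(R+1)^2$ and $U=B(0,R_1)$.

**Lemma B.2.** *From $V_0$ we can compute a set of sites $\mathcal W$, a map $\Phi_0:\mathcal W\to B(0,R_1+\frac12)$, and a number $\hat\mu\asymp\mu$. After a similarity of ratio $1/s_o$, they have the following properties.*

- *On $\mathcal W$ we have $\Phi_0(x)=x+o(1)$ and $s_x=1+o(1)$, and each color has intensity $\hat\mu(1+o(1))$.*
- *The ball $B(0,R_1+\frac15)$ lies in $\Omega$. The set $\mathcal W$ contains all sites in this ball and all sites within $R$ of $o$.*

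*Proof.* Take $s_o$ as the unit of length. At bounded distance from $o$, thresholds are $1+o(1)$ and the density is constant up to a factor $1+o(1)$.

Let $V'$ consist of the nodes of $V_0$ within a large constant number of hops of $o$. Call $y\in V'$ *full* if $|N_y|\ge(1-\sqrt\eta)\max_{y'\in V'}|N_{y'}|$. By (G2), nodes of depth at least $1.1$ are full, and the unit ball around a full node lies in $\Omega$ up to volume $o(1)$. Hence, for a full node $y$ and any site $x$, the ratio $|N_x\cap N_y|/|N_y|$ determines $\min(|x-y|,2)$ up to $o(1)$.

By Assumption 1, every point of $\Omega$ is within $1.3$ of the convex set of points of depth at least $1.3$. By (G1), each point of that set has a well-shaped simplex of nodes within distance $0.2$, and such nodes in $V'$ are full. Consider any placement of $V'$ that reproduces the estimated distances within their error bound. The true placement is one. Trilateration along a bounded chain of these simplices shows that any such placement agrees with the truth, up to an isometry and $o(1)$, on a smaller hop-ball. The radius of that hop-ball can be any prescribed constant. We fix such a placement, and we place by trilateration every site that has an out-neighbor well inside the smaller hop-ball. This defines $\Phi_0$.

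There is a point $o'$ such that $B(o',R_1+\frac14)\subset\Omega$ and $\Omega\cap B(o,R+1)\subset B(o',R_1+\frac13)$. If $o$ has depth at least $R_1+\frac14$, take $o'=o$. Otherwise, take the ball of radius $R_1+\frac14$ that is internally tangent at the boundary point nearest to $o$. The second inclusion then follows from the supporting half-space and $(R+1)^2/(2R_1)=\frac1{12}$.

By (G1) and convexity, both inclusions can be checked on $\Phi_0(V_0)$ up to $o(1)$. We move a point that passes this check to the origin and set $\mathcal W=\{|\Phi_0|<R_1+\frac12\}$. Counting the nodes of $V_0$ placed in $U$ gives $\hat\mu$. ∎

Every copy $X$ of the truth used below is within $o(1)$ of this one. We always use the current copy as the coordinate system, so that $X(x)=(x,s_x)$. Let $\hat\mu\nu$ be the intensity measure of a color on $\mathcal W$, and let $\nu_0=\nu+k^{-1}\sum_{x\in V_0\cap\mathcal W}\delta_x$.

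### B.2 The Estimating Equation

Let $h_*\le h=o(1)$, and let $g_h$ be the density of $N(0,h^2I)$. A *test function* $w$ is supported in $U$ and has bounded $C^2$ norm. With $w_h=w*g_h$, we define
$$\psi_w(a,s,b,A)=A\,w_h(b)-s^d\int_{|u|<1}w_h(a+su)\,g_h(b-a-su)\,du,$$
$$\mathcal G_{x,w}(Y)=\int\psi_w\big(Y(x),Y^{\rm p}(y),A_{xy}\big)\,\nu(dy).$$
Replacing $\nu$ by $\hat\mu^{-1}\sum_{y\in H}\delta_y$ for a color $H$ gives a computable unbiased version of $\mathcal G$.

Let $E(x,y)=h+\exp\big(-c(|x-y|-s_x)^2/h^2\big)$. By (G3) and the bound on its mean,
$$\int E(x,y)\,\nu(dy)\le Ch,\qquad\int E(x,y)\,\nu_0(dx)\le Ch.\tag{3}$$
Hence the operator $\mathcal Ee(x)=h^{-1}\int E(x,y)(|e(x)|+|e(y)|)\,\nu(dy)$ is bounded in the supremum norm, in $L^1(\nu_0)$, and in $L^2(\nu_0)$. Below, integrals in $\theta$ are over the unit sphere, and $e^h=g_h*(e^{\rm p}\nu)$.

**Lemma B.3.**

*(i) The function $\psi_w$ is entire in $(a,s,b)$. For complex $(a,s,b)$ within $4h$ of $(x,s_x,y)$, we have $|\psi_w(a,s,b,A_{xy})|\le CE(x,y)$.*

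*(ii) We have $|\mathcal G_{x,w}(X)|\le Ch^2/L^2+Ce^{-c/h^2}$.*

*(iii) Up to an error $o(1)\,\mathcal Ee(x)$, the derivative $D\mathcal G_{x,w}(X)e$ equals*
$$\int w(x+\theta)\big[\langle\theta,e^h(x+s_x\theta)-e^{\rm p}(x)\rangle-e^{\rm s}(x)\big]\,d\theta .$$

*Proof.* (i) For such arguments, $|g_h(b-a-su)|\le Cg_{2h}(y-x-s_xu)$ and $s^d\int_{\mathbb R^d}g_h(b-a-su)\,du=1$. Moreover, $w_h$ is bounded and Lipschitz on a complex strip of width $O(h)$. Replacing $w_h(a+su)$ by $w_h(b)$ therefore costs $O(h)$. What remains is $w_h(b)$ times a Gaussian integral over $\{|u|\ge1\}$ if $A_{xy}=1$, and over $\{|u|<1\}$ otherwise. In both cases $|y-x-s_xu|\ge\big||x-y|-s_x\big|$ on the domain of integration.

(ii) Let $q$ be the spatial density of $\nu$. By Fubini's theorem,
$$\mathcal G_{x,w}(X)=\int_{B(x,s_x)}w_h\,(q-g_h*q).$$
On a fixed neighborhood of $\bar U$ we have $|\nabla^2q|\le C/L^2$. Outside a smaller fixed neighborhood we have $|w_h|\le Ce^{-c/h^2}$. The claim follows because $g_h$ has mean zero.

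(iii) The gradient of the indicator of a ball is minus the outer normal $\theta$ times surface measure. Hence
$$d\psi_w=\int_{\partial B(a,s)}w_h(z)\,g_h(b-z)\big[\langle\theta,db-da\rangle-ds\big]\,dz+\langle\psi_{\nabla w},db\rangle .$$
By the proof of (i), the last term contributes $O(h)\,\mathcal Ee(x)$. The first kernel is $O(E/h)$. We integrate it over $y$ and use $w_h=w+o(1)$, $s_x=1+o(1)$, and $q=1+o(1)$ near $U$. ∎

### B.3 A Contraction

An *infinitesimal similarity* is an affine vector field whose linear part is a multiple of the identity plus an antisymmetric matrix. For $e\in L^2(U;\mathbb R^{d+1})$ and $x,x+\theta\in U$, put
$$\mathcal Se(x,\theta)=\langle\theta,e^{\rm p}(x+\theta)-e^{\rm p}(x)\rangle-e^{\rm s}(x).$$

**Lemma B.4.** *If $\mathcal Se=0$ almost everywhere, then $e^{\rm p}$ is an infinitesimal similarity and $e^{\rm s}$ is its dilation rate.*

*Proof.* The equation is invariant under translations. After mollifying and shrinking $U$ slightly, we may assume that $e$ is smooth. Exchanging $x$ and $x+\theta$ gives $e^{\rm s}(x)=e^{\rm s}(x+\theta)$. Nearby points have a common point at unit distance, so $e^{\rm s}$ is constant. We subtract a dilation to make it zero.

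Write $f=e^{\rm p}$, fix $y=x+\theta$, and let $\tau\perp\theta$ be a unit vector. Differentiating the equation twice along the great circle through $\theta$ and $\tau$ gives
$$2\langle\tau,\nabla f(y)\tau\rangle-\langle\theta,\nabla f(y)\theta\rangle+\langle\theta,\nabla^2f(y)[\tau,\tau]\rangle=0 .$$
This holds for all $\theta$ in the open set where $y-\theta\in U$. When $(\theta,\tau)$ rotates in its plane, the left side is a trigonometric polynomial, so it vanishes for all angles. Rotation by $\pi$ shows that the cubic term vanishes identically on this circle. Rotation by $\pi/2$ then gives $\langle\theta,\nabla f(y)\theta\rangle=0$. Thus $\nabla f$ is antisymmetric everywhere, and hence constant. ∎

Fix a smooth $\chi\ge0$ that is compactly supported in $U$ and positive on $B(0,R_1-0.1)$. For $|a|\le R_1+0.6$, define
$$\Sigma(a)=\int\chi(a+\theta)\binom\theta1\binom\theta1^{\!\top}d\theta,\qquad W(a,b)=\chi(b)\,\Sigma(a)^{-1}\binom{b-a}1 .$$
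The matrix $\Sigma(a)$ is invertible because $\chi$ is positive on a cap of the unit sphere around $a$.

Given a current chart $\Phi$, we consider maps of the form
$$\mathcal F(Y)(x)=Y(x)+\mathcal G_{x,W(\Phi_0x,\cdot)}(Y)-\sum_lu_l(\Phi_0x)\,\mathcal H_l(Y),$$
$$\mathcal H_l(Y)=\int\Big[\mathcal G_{x,w_l(\Phi_0x,\cdot)}(Y)+\big\langle(\chi M_l)(\Phi_0x),\,Y^{\rm p}(x)-\Phi^{\rm p}(x)\big\rangle\Big]\nu(dx).$$
The sum is finite, the $u_l$ are smooth, $w_l\in C_c^\infty(U\times U)$, and the $M_l$ are infinitesimal similarities. The first correction refits the ball of each site. The second removes the smooth part of the error and fixes the similarity.

**Lemma B.5.** *We can choose $u_l,w_l,M_l$, depending only on $d,\kappa,R$, such that $T=D\mathcal F(X)$ has norm at most $C$ and $T^2$ has norm at most $1/16$. This holds both in the supremum norm and in $L^2(\nu_0)$.*

*Proof.* Let $\gamma$ be a symmetric smooth mollifier of small constant radius $\sigma$. Put
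$$\mathcal Mf(x)=\int W(x,x+\theta)\langle\theta,f(x+s_x\theta)\rangle\,d\theta,\qquad T_0e=\mathcal M(e^h-\gamma*e^h).$$
By (3), $T_0$ is bounded in the supremum norm and in $L^1(\nu_0)$, uniformly in $\sigma$.

*Step 1: $T_0^2$ is small.* Let $\|e\|\le1$ and $f=e^h-\gamma*e^h$. Up to $O(\sigma)+o(1)$, the value $T_0^2e(x)$ is a difference of two averages of integrals of the form
$$\iint P_x(\theta,\theta')\,f\big(y+s(y,\xi)\theta'\big)\,d\theta\,d\theta',\qquad y=x+t+s_x\theta .$$
The averages are over the mark $\xi$ and over a shift $t$ with law $g_h$ or $g_h*\gamma$. The weight
$$P_x(\theta,\theta')=W(x,x+\theta)\,\theta^\top W^{\rm p}(x+\theta,x+\theta+\theta')\,\theta'^\top$$
is a fixed continuous function.

By Assumption 4, the map $(\theta,\theta')\mapsto s_x\theta+s(y,\xi)\theta'$ is within $o(1)$ of $\theta+\theta'$ in Lipschitz norm. The map $\theta+\theta'$ is a submersion outside the null set $\theta'=\pm\theta$. It therefore pushes $P_x$ forward to a density $\Gamma_x\in L^1$ that depends continuously on $x$.

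The perturbed map gives the same measure up to $o(1)$ in total variation. To see this, discard a small neighborhood of the null set, and cover the rest by finitely many coordinate patches in which $\theta+\theta'$ is a projection $(u,v)\mapsto u$. For fixed $v$, the perturbed map is a bi-Lipschitz function of $u$ with displacement $o(1)$ and Jacobian $1+o(1)$. A change of variables gives the assertion.

The integral is thus at most $C\|\Gamma_x-\gamma*\Gamma_x\|_1+o(1)$, which is uniformly small for small $\sigma$. By interpolation with the $L^1$ bound, we can fix $\sigma$ so that $T_0^2$ has norm at most $1/32$ in both norms.

*Step 2: $T$ is close to $T_0$.* By Lemma B.3(iii) and the choice of $W$, the first two terms of $\mathcal F$ have derivative $\mathcal Me^h+o(1)\,\mathcal Ee$.

Let $\tilde e$ be the average of $e$ over marks. Up to $o(1)\|e\|_{L^1(\nu)}$, the derivative of $\mathcal H_l$ is
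$$\phi_l(\tilde e)=\iint w_l(x,x+\theta)\,\mathcal S\tilde e(x,\theta)\,d\theta\,dx+\int\chi\,\langle M_l,\tilde e^{\rm p}\rangle\,dx .$$
Here we used Lemma B.3(iii) and the change of variables $x\mapsto x+s(x,\xi)\theta$, whose Jacobian is $1+o(1)$. With an error of the same size, $\mathcal M(\gamma*e^h)(x)$ equals $\int_UK(x,z)\tilde e^{\rm p}(z)\,dz$ for a fixed smooth kernel $K$.

The functionals of the form $\phi_l$ make up a linear space. By Lemma B.4, their common kernel is zero, so they are dense in the dual of $L^2(U;\mathbb R^{d+1})$. The family $K(x,\cdot)$ is compact in this dual. Using a partition of unity in $x$, we can therefore approximate it uniformly by a finite sum $\sum_lu_l(x)\phi_l$, with any prescribed accuracy. This makes $T-T_0$ as small as we wish in both norms. ∎

We replace each of the two norms by the equivalent norm $\|e\|+4\|Te\|$. In the new norms, $T$ has norm at most $1/4$.

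### B.4 Proof of Proposition B.1

Let $\hat{\mathcal F}$ be the version of $\mathcal F$ that uses one color for the integral in $\mathcal G$ and a second color for the outer integral in $\mathcal H_l$. It is computable and unbiased. Suppose that $Y$ and $\Phi$ are within $h$ of $X$, and let $\mathcal F_j$ and $\hat{\mathcal F}_j$ be the $j$-linear Taylor coefficients at $Y$.

**Bounds on the coefficients.** By Lemma B.3(i) and Cauchy's estimate, the $j$th coefficient of $\psi_w$ is at most $C^{j+1}h^{-j}E(x,y)$. By (3), $\|\mathcal F_j\|\le C^jh^{1-j}$ for $j\ge1$. The same bound holds when the value and one argument are measured in $L^2(\nu_0)$.

Fix $0\le j\le m$, functions $e_1,\dots,e_j$ of supremum norm at most one, and $g$ with $\|g\|_{L^2(\nu_0)}\le1$. We claim that
$$\|(\hat{\mathcal F}_j-\mathcal F_j)(e_1,\dots,e_j)\|\le\ell^{-1/2}C^{j+1}h^{1-j}\quad\text{w.o.p.},\tag{4}$$
$$\mathrm{Var}\int\langle g,\hat{\mathcal F}_j(e_1,\dots,e_j)\rangle\,d\nu_0\le(C^{j+1}h^{1-j})^2/\mu.\tag{5}$$

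For a fixed $x$, Bernstein's inequality bounds the deviation of the sum over $y$ by $C^{j+1}h^{-j}(\sqrt{h\ell^3/\mu}+\ell^3/\mu)$ w.o.p. This has the size claimed in (4), since $h\ge\ell^4/\mu$.

To make the bound uniform in $x$, expand in the coordinates of the vectors $e_l(x)$, which gives $C^j$ terms. Each sum then depends on $x$ only through the finite-dimensional parameter $(x,s_x,Y(x),\Phi_0(x))$. We take a net of mesh $n^{-5}$. The smooth factors vary negligibly within a cell of the net. The indicator $A_{xy}$ varies only on a shell that w.o.p. contains at most $\ell^3$ nodes of the color. A second application of Bernstein's inequality handles the outer sums and proves (4).

For (5), recall that $\hat\mu^{-1}\sum_{y\in H}f(y)$ has variance $\hat\mu^{-1}\int f^2d\nu$. For the single sum, the claim follows from Schur's test and (3). A normalized double sum over two colors, with kernel bounded by $E$, has variance at most $C(h^2/\mu+h/\mu^2)\le Ch^2/\mu$. The terms with $M_l$ are single sums with summands $O(h^{1-j})$. This proves (5).

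**Refining the chart.** Let $\beta$ be a small constant, chosen before $\eta$. Suppose that $\Phi$ is within $\beta h$ of a copy of the truth. By the inverse function theorem, there is a copy $X$ within $C\beta h$ of $\Phi$ such that
$$\int\langle(\chi M)(\Phi_0x),X^{\rm p}(x)-\Phi^{\rm p}(x)\rangle\,\nu(dx)=0$$
for every infinitesimal similarity $M$. Indeed, the derivative of this system is within $o(1)$ of a fixed positive definite Gram matrix. Lemma B.3(ii) now gives
$$\|\mathcal F(X)-X\|\le Ch^2/L^2+Ce^{-c/h^2}.\tag{6}$$

Starting from $\Phi$, we iterate $\hat{\mathcal F}$ with fresh colors at each step. By (4), (6), and the contraction of $T$, each step maps an error $t\le C\beta h$ to an error at most $t/2+o(1)h$. After $O(1)$ steps, the chart is within $\beta h/2$ of $X$. We then halve $h$ and repeat.

We begin with the chart $(\Phi_0,1)$ and a value $h=2^Jh_*=o(1)$ for which the error in Lemma B.2 is at most $\beta h$. After $J=O(\ell)$ rounds we reach $h=h_*$. The copies of the truth move by $o(1)$ in total. Let $\Phi_o$ be the final chart, and let $X_o$ be the copy associated with it as above.

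**Removing the bias.** We apply Lemma A.1 to $F(e)=\mathcal F(\Phi_o+e)-\Phi_o$, with
$$a_0=C\beta h_*,\qquad a_1=\tfrac13,\qquad a_j=C^jh_*^{1-j}\ \ (j\ge2),\qquad\rho=\sqrt\beta\,h_* .$$
These bounds are valid because $F_1=T+O(\beta)$, and (2) holds for small $\beta$. The arguments of each evaluation are independent of its colors. By (4), all evaluations are therefore regular w.o.p.

Let $\hat Y=\Phi_o+\hat e$, where $\hat e$ is clipped pointwise to length at most $h_*$. This gives property 1, and w.o.p. the clipping has no effect. All tree terms have moments of any fixed order at most $n^{O(m)}=e^{O(\ell^2)}$. Events of probability $e^{-c\ell^3}$ thus contribute negligibly to means and variances.

Property 2 follows from Lemma A.1(a,b) with $e=X_o-\Phi_o$, together with (6).

For property 3, we use Lemma A.1(c) with the modified $L^2(\nu_0)$ norm. The functional in property 3 is bounded in this norm. By (5), the term indexed by $(\tau,i)$ has root mean square at most $Ca_\tau/\sqrt\mu$, up to a negligible error. Minkowski's inequality bounds the standard deviation by $C\mu^{-1/2}\sum_\tau|\tau|a_\tau\le Ch_*/\sqrt\mu$. ∎

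## C Proof of Theorem 4.1

From now on $h=h_*$, and we condition on the charts $\Phi_o$.

**Logarithms of local scales.** For a finite set of sites $N$, let $v(N)=|N|^{-2}\sum_{x,y\in N}|x-y|^2$. Suppose that $N\subset\mathcal W_o$ and $v(N)\asymp1$. Let $v_X$ and $v_\Phi$ be the same quantity computed from $X_o^{\rm p}$ and $\Phi_o^{\rm p}$. From independent copies $\hat Y_1,\dots,\hat Y_{2m}$ given by Proposition B.1, we form
$$\hat v_t=|N|^{-2}\sum_{x,y\in N}\big\langle\hat Y^{\rm p}_{2t-1}(x)-\hat Y^{\rm p}_{2t-1}(y),\ \hat Y^{\rm p}_{2t}(x)-\hat Y^{\rm p}_{2t}(y)\big\rangle,$$
$$\hat\lambda_o(N)=\log v_\Phi-\sum_{j=1}^m\frac1j\prod_{t\le j}\Big(1-\frac{\hat v_t}{v_\Phi}\Big).$$
The factors in the products are independent and $O(h)$, and $\mathbb E\hat v_t=v_X+O(h/L^2)$. Thus $\hat\lambda_o(N)-\log v_X$ is $O(h)$ surely and has mean $O(h/L^2)$.

If $N\subset V_0$ and $|N|\asymp k$, its variance is also $O(h^2/\mu)$. Indeed, property 3, applied to each of the two copies in turn, gives this bound for $\hat v_t$. The $j$th product then has standard deviation at most $Cj(Ch)^{j-1}h/\sqrt\mu$.

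**Flows.** Choose a maximal set of pairwise nonadjacent nodes of $V_0$, and call them *roots*. They are $1/\kappa$-separated and $2\kappa$-dense. By (G2), $|N_o|\asymp k$ and $v(N_o)\asymp1$. We join two roots by a *link* if their hop distance is at most a large constant. We choose $R$ so large that $\mathcal W_o$ contains $N_o$ and $N_{o'}$ for every link $(o,o')$.

For every root $o$, there is a unit flow $\pi_o$ on the links, from the uniform distribution on the roots to $o$, such that
$$|\pi_o(b)|\le C\,(1+\mathrm{dist}(o,b))^{1-d}\quad\text{for every link }b.\tag{7}$$
To construct it, pick a uniform root and follow the segment to $o$ by a simple path that stays at bounded distance from it. A link at distance $t$ from $o$ is used only if the starting root lies in a region containing a fraction $O((1+t)^{1-d})$ of the roots. Since (7) can be expressed through hop distances, the estimator can find such a flow by linear programming.

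**Transporting the scale.** For a link $b=(o,o')$, let
$$\hat\omega_b=\hat\lambda_o(N_{o'})-\hat\lambda_o(N_o)=\log v(N_{o'})-\log v(N_o)+\zeta_b .$$
The unknown ratio of $X_o$ cancels, and we obtain
$$|\zeta_b|\le Ch,\qquad|\mathbb E\zeta_b|\le Ch/L^2,\qquad\mathrm{Var}\,\zeta_b\le Ch^2/\mu.\tag{8}$$
Each $\zeta_b$ depends only on the Poisson points at bounded distance from $b$. The links therefore split into $O(1)$ classes within which the errors are independent.

We dilate $\Omega$ by a factor of order one, determined by $V_0$, so that the average of $\log v(N_o)$ over the roots is zero. Then
$$\langle\pi_o,\hat\omega\rangle=\log v(N_o)+\langle\pi_o,\zeta\rangle .$$
By (7), $\|\pi_o\|_1\le CL$ and $\|\pi_o\|_2\le C\sqrt\ell$. Hoeffding's inequality gives $|\langle\pi_o,\zeta\rangle|\le Ch\ell$ w.h.p.

We run this procedure once, with fresh colors of $V_1$. We multiply $\Phi_o$ by $\big(e^{\langle\pi_o,\hat\omega\rangle}/v_\Phi(N_o)\big)^{1/2}$. The rescaled charts give every threshold, and every distance within a chart, with error $Ch\ell=C\ell^9/k$. Every site belongs to some chart. This proves Theorem 4.1. ∎

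## D Proof of Theorem 4.3

We keep the units of Appendix C and condition on $V_1$. We take $R$ so large that any two sites at distance at most $2$ share a chart.

### D.1 An Embedding with Small Local Distortion

**Lemma D.1.** *Let $\delta=(\log L)^{-3}$. We can compute a map $\Psi$ on all sites such that, after an isometry of $\Omega$,*
$$|\Psi(x)-\Psi(y)-(x-y)|\le\delta\,(1+|x-y|).$$

*Proof.* Let $\epsilon=(\log L)^{-9}$. Give each pair of sites in a common chart its estimated distance plus $\epsilon$ as a weight. Let $\hat d$ be the shortest-path distance with intermediate nodes in $V_0$. By (G1) and convexity,
$$|x-y|\le\hat d(x,y)\le|x-y|+C\epsilon(1+|x-y|).\tag{9}$$

Fix $a\in V_0$, put $D=\epsilon^{-1/2}$, and suppose that $|x-a|\ge4D$. On a shortest path from $x$ to $a$, let $x_j$ be the first node at path length at least $2^jD$. We do this for all $j\ge0$ with $2^{j+1}D\le\hat d(x,a)$, and we end the sequence with $a$.

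The triangle $x,x_j,x_{j+1}$ has sides of order $2^jD$. By (9), its triangle inequality is tight up to $C\epsilon2^jD$, so its angle at $x$ is $O(\sqrt\epsilon)$. The directions from $x$ to $x_0$ and to $a$ therefore differ by $O(\sqrt\epsilon\log L)$. For $|y-x|\le1$, this gives
$$\hat d(y,a)-\hat d(x,a)\le|y-x_0|-|x-x_0|+C\epsilon D\le|y-a|-|x-a|+C\sqrt\epsilon\log L .$$
Exchanging $x$ and $y$ gives the reverse bound when $|y-a|\ge4D$. Hence $\hat d(x,a)^2-|x-a|^2$ changes by at most $CL\sqrt\epsilon\log L$ over a unit step. This also holds within $5D$ of $a$, where the function is $O(1)$ by (9).

Choose $a_0,\dots,a_d\in V_0$ to maximize the determinant of the estimated Gram matrix
$$\hat Q_{ij}=\tfrac12\big(\hat d(a_0,a_i)^2+\hat d(a_0,a_j)^2-\hat d(a_i,a_j)^2\big).$$
This matrix is within $C\epsilon L^2$ of the true Gram matrix, so its eigenvalues are of order $L^2$. Put
$$\Psi(x)=\tfrac12\hat Q^{-1/2}\big(\hat d(x,a_0)^2+\hat d(a_0,a_i)^2-\hat d(x,a_i)^2\big)_{i=1}^d .$$
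With exact distances, this formula is an isometry. The error over a unit step is therefore $O(\sqrt\epsilon\log L)\le\delta$. Summing along a segment proves the lemma. ∎

The convex hull of $\Psi(V_0)$ is within $O(\delta L)$ of a translate of $\Omega$. We can therefore select $d+2$ *landmarks* in $V_0$ of depth at least $3c_0L$, for a small constant $c_0$. We choose them near the vertices and the center of a regular simplex of circumradius $2c_0L$. Any $d+1$ of them form a well-shaped simplex.

For every node $u$, at least $d+1$ landmarks $a$ satisfy $|\Psi u-\Psi a|\ge c_0L/2$. By trilateration, it suffices to estimate $|u-a|$ for every such pair, w.h.p., with error
$$C\ell^{29/2}k^{-1}\big(1+k^{-1/2}L^{2-d/2}\big).\tag{10}$$
Indeed, (10) is $o(L)$, and multiplying it by $r$ gives $C\ell^{29/2}\varepsilon_*$. We fix $u$ and $a$, condition on the site of $u$, and use colors from one of $V_2,V_3$ that does not contain $u$.

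### D.2 A Lattice of Nodes

Let $\Delta$ be the simplex with vertices $\Psi u$, $\Psi a$, and $\Psi a+c_0L\tau_j$ for $j=2,\dots,d$. Here the $\tau_j$ are orthonormal and perpendicular to $\Psi a-\Psi u$. The standard edgewise subdivision cuts $\Delta$ into uniformly well-shaped simplices with edge lengths in $[c,1]$. Denote their vertices by $y_i$.

Every $y_i$ has a node $x_i$ with $|\Psi x_i-y_i|\le C\delta$. At the first two corners we take $u$ and $a$. For another vertex $y$, start from the point $u+y-\Psi u$. By convexity and the depth of $a$, this point has depth at least $c(1+|y-\Psi u|)$.

Iterate $x\mapsto x+y-\Psi x$, with arbitrary marks. By Lemma D.1, the residual $|y-\Psi x|$ starts below $\delta(1+|y-\Psi u|)$ and at least halves while it exceeds $4\delta$. The iterates thus remain in $\Omega$, and (G1) supplies a suitable node. The estimator simply takes the node of $V_0$ whose image is nearest to $y$.

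For a lattice edge $ij$, let $\lambda_{ij}=\log|x_i-x_j|^2$, and choose a root $o$ whose chart contains both nodes. A fresh run of Appendix C gives the estimate
$$\hat\lambda_{ij}=\log2+\hat\lambda_o(\{x_i,x_j\})-\hat\lambda_o(N_o)+\langle\pi_o,\hat\omega\rangle .$$
Its error has the form
$$\hat\lambda-\lambda=\zeta'+\Pi\zeta .\tag{11}$$
Here $\zeta$ satisfies (8), and the rows of $\Pi$ are the flows $\pi_o$. The vector $\zeta'$ satisfies the first two bounds of (8) and also splits into $O(1)$ independent classes. We make $m$ independent runs $\hat\lambda^{(1)},\dots,\hat\lambda^{(m)}$, which use $O(\ell^3)$ colors. W.h.p., all their errors are at most $Ch\ell\le\delta$.

### D.3 From Edge Lengths to Edge Vectors

Let $\varphi$ be a smooth probability density at scale $L$, supported on a ball inside $\Delta$. For a smooth vector field $e$, averaging Taylor's formula over its base point gives
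$$e(x)=\int\varphi(z)\big[e(z)+\nabla e(z)(x-z)\big]dz+\sum_{j,l}\int_\Delta\Gamma_{jl}(x,y)\,\partial_j\partial_le(y)\,dy,$$
$$\Gamma_{jl}(x,y)=(x-y)_j(x-y)_l\int_1^\infty\varphi(x+t(y-x))\,t^{d-1}dt .$$
The derivatives of $\Gamma_{jl}$ of order $\alpha\le2$ are $O(|x-y|^{2-d-\alpha})$. For interior $x$, the kernel vanishes when $y$ is near $\partial\Delta$.

Let $\mathsf e$ be the symmetric part of $\nabla e$. We substitute $\partial_j\partial_le_i=\partial_j\mathsf e_{il}+\partial_l\mathsf e_{ij}-\partial_i\mathsf e_{jl}$ and integrate by parts. If $\int\varphi\nabla e$ is symmetric, we obtain
$$e(x)=\text{const}+\int_\Delta K(x,y)\,\mathsf e(y)\,dy,\qquad|K|\le C|x-y|^{1-d},\quad|\nabla_xK|\le C|x-y|^{-d}.\tag{12}$$
By approximation and continuity, this holds for Lipschitz $e$ and all $x\in\Delta$.

We apply (12) to the piecewise affine interpolation of $e(y_i)=x_i-y_i$. Its gradient is $O(\delta)$. By polar decomposition, a rotation of $\Omega$ by $O(\delta)$ makes $\int\varphi\nabla e$ symmetric.

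Write $y_{ij}=y_i-y_j$ and $f^*_{ij}=e(y_i)-e(y_j)$. On each small simplex, $\mathsf e$ is a bounded linear function of the numbers $2\langle y_{ij},f^*_{ij}\rangle/|y_{ij}|^2$ on its edges. Thus (12) expresses $f^*$ as a known matrix $B$ applied to these numbers. The entries of $B$ are $O((1+\mathrm{dist})^{-d})$. By Schur's test, $B$ has norm at most $C\log L$ in every norm $\|\cdot\|_\alpha$ with $1\le\alpha\le\infty$.

Define the edgewise remainder $\mathcal N$ by
$$\log|y_{ij}+f_{ij}|^2=\log|y_{ij}|^2+\frac{2\langle y_{ij},f_{ij}\rangle}{|y_{ij}|^2}+\mathcal N(f)_{ij}.$$
Then $f^*$ is a fixed point of
$$F(f)=B\big(\lambda-\log|y|^2-\mathcal N(f)\big).$$
Lemma A.1 applies in the supremum norm with
$$a_0=C\delta\log L,\qquad a_1=0,\qquad a_j=C^j\log L\ \ (j\ge2),\qquad\rho=4a_0,$$
because $\delta\log^2L$ is small. Let $F^{(i)}$ be obtained by replacing $\lambda$ with $\hat\lambda^{(i)}$. Only the constant term is random, and w.h.p. all evaluations are regular. Let $\hat f$ be the resulting tree sum.

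### D.4 The Error

The construction of (7), applied to the lattice, gives a unit flow $\pi$ between the corners $\Psi a$ and $\Psi u$. It satisfies $|\pi|\le C(1+t)^{1-d}$, where $t$ is the distance to the nearer of these corners. With a suitable orientation, $u-a=\sum_{ij}\pi_{ij}(y_{ij}+f_{ij}^*)$. We estimate $|u-a|$ by the length of $\sum_{ij}\pi_{ij}(y_{ij}+\hat f_{ij})$.

By Lemma A.1(a,c),
$$\hat f-f^*=\sum_{i\le m}J_iB(\hat\lambda^{(i)}-\lambda)+O(n^{-2}).$$
The map $J_i$ is independent of the $i$th run. W.h.p., its norm is at most $\rho/a_0=4$ in every $\|\cdot\|_\alpha$. By (11), the $i$th run contributes to each coordinate of the error a term
$$\langle g,\zeta'\rangle+\langle\Pi^\top g,\zeta\rangle,$$
where $g$ is independent of that run and $\|g\|_\alpha\le C\ell\|\pi\|_\alpha$ for all $\alpha$. Summing the bound on $\pi$ over the lattice gives
$$\|g\|_1\le C\ell L,\qquad\|g\|_2\le C\ell^{3/2},\qquad\|g\|_{2d/(d+2)}\le C\ell^2(1+L^{2-d/2}).$$
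The last estimate is where dimension four appears.

The kernel $(1+t)^{1-d}$ that bounds $\Pi$ has norms $O(L)$, $O(\sqrt\ell)$, and $O(\ell)$ for the exponents $1$, $2$, and $d/(d-1)$, respectively. Young's inequality gives
$$\|\Pi^\top g\|_1\le C\ell L^2,\qquad\|\Pi^\top g\|_\infty\le C\ell^2,\qquad\|\Pi^\top g\|_2\le C\ell^3(1+L^{2-d/2}).$$
We apply Hoeffding's inequality to $\zeta'$ and Bernstein's inequality to $\zeta$, one independent class at a time. By (8), w.h.p.,
$$|\langle g,\zeta'\rangle|\le C\frac h{L^2}\|g\|_1+Ch\sqrt\ell\,\|g\|_2\le Ch\ell^2,$$
$$\begin{aligned}|\langle\Pi^\top g,\zeta\rangle|&\le C\frac h{L^2}\|\Pi^\top g\|_1+Ch\ell\,\|\Pi^\top g\|_\infty+Ch\sqrt{\ell/\mu}\,\|\Pi^\top g\|_2\\&\le Ch\ell^3+Ch\ell^{11/2}k^{-1/2}(1+L^{2-d/2}).\end{aligned}$$
Summing over the $m$ runs and using $h=\ell^8/k$ gives (10). A union bound over $u$ and $a$ completes the proof. ∎

## E Proof of Theorem 4.4

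It suffices to prove each term separately. Let $p$ be uniform on the unit ball.

**The first term.** Let $s\equiv r$. Given $G$ and all other features, $z_u$ is uniform on the set of positions that produce the same graph. Put $\tau=c_1r/k$. This set contains $B(z_u,\tau)$ except with probability $C(nr^{d-1}+1)\tau\le Cc_1$. Hence any estimate based on $G$ and the other features is within $c_1\tau$ of $z_u$ with probability at most $Cc_1+c_1^d$. We choose $c_1$ so that this is at most $1/10$.

Reveal the features of half of the nodes, and align $\hat Z$ with them by a least-squares similarity. By Markov's inequality, with probability at least $4/5$, at least half of the remaining nodes have error greater than $c_1\tau$.

On the other hand, the revealed features have a nondegenerate empirical covariance with probability tending to one. If $\mathrm{err}(\hat Z,Z)$ is small, this alignment therefore differs from the optimal one by an affine map of size $O(\mathrm{err}(\hat Z,Z))$. Its root mean square error on the remaining nodes is then $O(\mathrm{err}(\hat Z,Z))$. This proves $\mathrm{err}(\hat Z,Z)\ge cr/k$ with probability at least $1/3$.

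**The second term.** Let $t=1/(kr\sqrt n\,\ell)$, which tends to zero because $r\sqrt n\ge\sqrt k$. For a unit vector $b$, define the Möbius transformation
$$\phi(z)=j(z)^2\,(z+t|z|^2b),\qquad j(z)=\big(1+2t\langle b,z\rangle+t^2|z|^2\big)^{-1/2}.$$
It satisfies $|\phi(z)-\phi(z')|=j(z)j(z')|z-z'|$.

In the first model, the features are $z_v$ and the thresholds are $re^{\xi_v/k}$. In the second, they are $\phi(z_v)$ and $j(z_v)^2re^{\xi_v/k}$. Since $\phi$ maps the unit ball to a ball and tends smoothly to the identity, both models satisfy Assumptions 1–4.

Condition on $Z$. The out-neighborhoods of different nodes are then independent. Fix $v$. Only nodes $u$ within $3r$ of $v$ can be its out-neighbors. For these nodes, put
$$\tau_u=k\log\frac{|z_u-z_v|}r,\qquad\tau_u'=\tau_u+k\log\frac{j(z_u)}{j(z_v)} .$$
Then $|\tau_u-\tau'_u|\le\delta:=Ctrk=C/(\sqrt n\,\ell)$. The out-neighborhood of $v$ is $\{u:\tau_u<\xi_v\}$ in the first model and $\{u:\tau'_u<\xi_v\}$ in the second. In the first model, it equals a given set $N$ with probability
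$$P_N=\Big(1\wedge\min_{u\notin N}\tau_u-0\vee\max_{u\in N}\tau_u\Big)_+ .$$
The probability $P'_N$ in the second model is given by the same formula with $\tau'$. Therefore $|P_N-P'_N|\le2\delta$, and
$$\big(\sqrt{P_N}-\sqrt{P'_N}\big)^2\le\frac{C\delta^2}{\delta+\max(P_N,P'_N)} .$$

Each positive $P_N$ is the gap between a different pair of points of $\{0,1\}\cup\{\tau_u\}$, and the same holds for $P'_N$ and $\tau'$. Corresponding gaps differ by at most $2\delta$. The squared Hellinger distance $H_v^2$ between the two laws of the out-neighborhood thus satisfies
$$H_v^2\le\sum_{\{\alpha,\alpha'\}}\frac{C\delta^2}{\delta+|\alpha-\alpha'|},$$
where the sum is over pairs of distinct points of $(\{0,1\}\cup\{\tau_u\})\cap[-1,2]$.

Given $z_v$, the $\tau_u$ are independent and have density at most $Cr^d/k=C/n$ on $[-1,2]$. It follows that $\mathbb EH_v^2\le C\delta^2\log(1/\delta)$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation [25, Section 2.4]. The total variation distance between the two laws of $(Z,G)$ is therefore at most
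$$\sqrt{Cn\delta^2\log(1/\delta)}=O(\ell^{-1/2}).$$

Finally, $\phi(z)=z+t\,(|z|^2b-2\langle b,z\rangle z)+O(t^2)$, and the field in parentheses is not affine. By the law of large numbers, with probability tending to one, $\phi(Z)$ is at root mean square distance at least $c_2t$ from every affine image of $Z$.

Suppose that $S\hat Z$ and $S'\hat Z$ are within $c_2t/4$ of $Z$ and $\phi(Z)$, respectively. Comparing empirical variances shows that $S'S^{-1}$ has ratio at most $2$. Then $S'S^{-1}Z$ is within $3c_2t/4$ of $\phi(Z)$, which is a contradiction. Hence, in one of the two models, the error is at least $c_2t/4$ with probability at least $1/2-o(1)$. ∎

## F Technical Remarks

**Remark (Size of the Perturbation).** The perturbation in the lower bound changes $O(1)$ neighbors per node on average, so the second term of (1) needs very little individual variation. We do not claim that this term is necessary when the thresholds are known to be exactly a smooth function of the features.

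**Limitation ($k$-NN Graphs).** In an exact $k$-NN graph, every threshold depends on all colors, which breaks our independence arguments. We expect the rate (1) to hold there as well, but we have not proved it.

**Limitation (Logarithms and Network Size).** We have not optimized the powers of $\log n$. Our GNNs use random identifiers and a width that grows with $n$, whereas the construction in [21] has constant width for each fixed accuracy. The results concern expressive power, and whether training finds a network with this accuracy remains open.
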